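# Adaptive Bandits: One inequality for a pool of models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maillard and Munos proved that Exp4, run over one UCB or Exp3 learner for each model in a pool Θ, has regret $\tilde O(T^{2/3})$ with a logarithmic dependence on $|\Theta|$. We give a short, self-contained proof of both halves of their theorem, for the same algorithms. It applies one deterministic inequality for exponential weights three times: to the meta algorithm, to Exp3, and to an auxiliary game that counts the poor recommendations of UCB. No concentration inequality, union bound or estimate of sample counts is needed. The argument also lowers the factor $A^{2/3}$ in the stochastic bound to $A^{1/3}$, where $A$ is the number of actions, and it allows every UCB parameter $\alpha\ge0$.

## 1 Introduction

The effect of a treatment may depend on which treatments came before it. A learner in this situation should base its choices on the past, but it seldom knows which features of the past matter. Maillard and Munos [10] give the learner a pool of *models*, each of which sorts histories into finitely many classes. The goal is to do as well as the best rule mapping the classes of one model to actions.

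Their method attaches an expert to each model. The expert runs UCB [2] or Exp3 [3] separately in every class, and Exp4 [3] combines the recommendations. Their main result [10, Theorem 3] bounds the regret of both combinations. The difficulty is that an expert learns from the actions of the meta algorithm, which need not be the ones it recommended. They call this the *rebel* setting.

**Earlier proofs in the literature** The proof in [10] has three separate parts: an adaptation of the Exp4 analysis, a six-step analysis of Exp3 in the rebel setting, and a rebel bound for UCB. The last requires $\alpha>1/2$ and carries the constant of the peeling analysis in [5]. Its proof is in supplementary material that we have not been able to consult. Bubeck and Cesa-Bianchi [6, Section 4.2] give the simplest treatment we know of the adversarial half, but do not cover the stochastic half. Agarwal et al. [1] analyze a different meta algorithm, whose regret is polynomial in the number of experts.

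For UCB, the closest other work we know is that of Sarıtaç and Tekin [12]. They show that optimism is unnecessary when every arm is observed with positive probability. Their argument bounds the lower tail of the sample counts, and then the deviations of the indices after a burn-in period.

**Our contribution** We show that the stochastic half needs no tool beyond the one already required for the adversarial half. We run exponential weights on an auxiliary game in which one player abstains and the others bet on errors of the empirical means. Every bettor loses in expectation, so the bettors can hold much of the weight only on few rounds. On the remaining rounds, all UCB indices are accurate. This handles the reward noise, the random sample counts and the exploration bonus together.

To our knowledge this argument for UCB is new. It follows the principle, developed by Rakhlin and Sridharan [11], that pathwise regret bounds yield probabilistic estimates. The split into meta regret and rebel regret is from [10], and our treatment of Exp4 and Exp3 is the standard calculation of [3, 6] in condensed form. No external result is used in the proofs.

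## 2 Definitions and preliminary results

### 2.1 Models, opponents and regrets

Let $\mathcal A$ be a set of $A\ge2$ actions and let $T\ge2$ be the horizon. In round $t$ the opponent chooses $r_t:\mathcal A\to[0,1]$, while the player draws $a_t\sim q_t$ and observes only $r_t(a_t)$. We write $\mathbb E_t$ for expectation given everything before round $t$. The two moves are simultaneous, so $a_t$ and $r_t$ are conditionally independent. We write $\langle p,f\rangle=\sum_kp(k)f(k)$, and operations on functions are pointwise.

The pool Θ is finite, with $|\Theta|\ge2$. A model θ is a map $\Phi_\theta$ from histories of actions and observed rewards to a set of $C_\theta$ classes. The class of the history before round $t$ is $c_t^\theta$.

**Definition 1** *The opponent is $\Phi_\theta$-constrained if there are numbers $\mu_c(a)\in[0,1]$ such that $\mathbb E_t\,r_t(a)=\mu_{c_t^\theta}(a)$ for all $t$ and $a$.*

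This includes the constrained opponents of [10], for which the class determines the whole law of the rewards.

For a map $g$ from the classes of θ to $\mathcal A$, put
$$R_T(\theta,g)=\mathbb E\sum_{t=1}^T\big(r_t(g(c_t^\theta))-r_t(a_t)\big).$$
The *adversarial regret* is $\tilde R_T^\Theta=\max_{\theta,g}R_T(\theta,g)$. Against a $\Phi_{\theta^*}$-constrained opponent, the *stochastic regret* is $R_T^\Theta=R_T(\theta^*,g^*)$, where $g^*(c)$ maximizes $\mu_c$. These are the quantities (4) and (3) of [10].

### 2.2 An inequality for exponential weights

The following lemma is standard. The use of Jensen's inequality for decreasing rates is taken from [7, 8, 9].

**Lemma 1** *Let π be a positive probability vector on a finite set $\mathcal K$. Let $\eta_1\ge\dots\ge\eta_n>0$, and let $x_1,\dots,x_n:\mathcal K\to\mathbb R$ satisfy $\eta_ix_i\ge-1$. Define probability vectors $w_i\propto\pi\exp(-\eta_i\sum_{j<i}x_j)$. Then for every $k\in\mathcal K$,*
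$$\sum_{i=1}^n\langle w_i,\,x_i-\eta_ix_i^2\rangle\le\sum_{i=1}^nx_i(k)+\frac{\log(1/\pi(k))}{\eta_n}.$$

*Proof:* Let $m_i$ be the $i$-th term on the left, and let $D_i=\sum_{j\le i}(m_j-x_j)$. For $f>0$ put $\|f\|_\eta=\langle\pi,f^\eta\rangle^{1/\eta}$, which is nondecreasing in η by Jensen's inequality. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$,
$$\langle w_i,e^{-\eta_ix_i}\rangle\le1-\eta_im_i\le e^{-\eta_im_i}.$$
As $w_i\propto\pi e^{\eta_iD_{i-1}}$, this is the first inequality in
$$\|e^{D_i}\|_{\eta_i}\le\|e^{D_{i-1}}\|_{\eta_i}\le\|e^{D_{i-1}}\|_{\eta_{i-1}},$$
where $\eta_0=\eta_1$. Starting from $D_0=0$, we get $\|e^{D_n}\|_{\eta_n}\le1$. Hence $\pi(k)e^{\eta_nD_n(k)}\le1$, which is the claim. □

Because the lemma is deterministic, it may be applied along a random set of rounds, such as the visits to one class.

## 3 Playing with a pool of models

**The algorithms** Figure 1 recalls Exp4/UCB and Exp4/Exp3 from [10]. The mixing parameter is $\gamma\in(0,1]$, and $\delta=\gamma/A$ throughout.

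> **Exp4.** In round $t$, each expert θ supplies a distribution $\xi_t^\theta$ on $\mathcal A$. Set
> $$p_t(\theta)\propto\exp\Big(-\delta\sum_{s<t}\langle\xi_s^\theta,\tilde l_s\rangle\Big),\qquad\bar\xi_t=\sum_\theta p_t(\theta)\xi_t^\theta,\qquad q_t=(1-\gamma)\bar\xi_t+\delta.$$
> Play $a_t\sim q_t$ and set $\tilde l_t(a)=\mathbb I_{a_t=a}\,(1-r_t(a))/q_t(a)$.
>
> Suppose round $t$ is the $i$-th visit to the class $c=c_t^\theta$. The advice of expert θ is given by one of two rules.
>
> **$\Phi_\theta$-Exp3.** $\ \xi_t^\theta\propto\exp\big(-\eta_i\sum_{s<t:\,c_s^\theta=c}\tilde l_s\big)$.
>
> **$\Phi_\theta$-UCB.** Let $n_t(a)$ be the number of earlier plays of $a$ in class $c$, and $\hat\mu_t(a)$ their average reward. Then $\xi_t^\theta$ is the point mass at a maximizer of
> $$U_t(a)=\hat\mu_t(a)+\sqrt{\alpha\log(i)/n_t(a)},$$
> where $U_t(a)=\infty$ if $n_t(a)=0$.

Figure 1: The meta algorithm and its two kinds of experts.

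For Exp3 we allow both the schedule $\eta_i=\sqrt{\delta\log(A)/i}$ of [10, Theorem 4] and the constant rate $\eta=\sqrt{\delta C\log(A)/T}$, where $C=\max_\theta C_\theta$.

**Theorem 1** (Maillard and Munos [10, Theorem 3]) *The following bounds hold for a suitable γ.*

*(a) Against a $\Phi_{\theta^*}$-constrained opponent with $\theta^*\in\Theta$, and with $C=C_{\theta^*}$, Exp4/UCB satisfies*
$$R_T^\Theta=O\big((TA)^{2/3}(C\log T)^{1/3}(\log|\Theta|)^{1/2}\big).$$

*(b) Against any opponent, and with $C=\max_\theta C_\theta$, Exp4/Exp3 satisfies*
$$\tilde R_T^\Theta=O\big(T^{2/3}(AC\log A)^{1/3}(\log|\Theta|)^{1/2}\big).$$

The constant in (a) depends only on α, and the one in (b) is absolute. In Appendix A we derive Theorem 1 from the following explicit form.

**Theorem 2** *In case (a), let $\alpha\ge0$, $R=R_T^\Theta$ and $\Lambda=\log(1+2AT^\alpha)$. In case (b), let $R=\tilde R_T^\Theta$ and $\Lambda=\log A$. For every $\gamma\in(0,1]$,*
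$$R\le3\gamma T+\frac{A\log|\Theta|}{\gamma}+15\sqrt{\frac{TAC\Lambda}{\gamma}}.\tag{1}$$
*Put $\gamma_0=\max\{(AC\Lambda/T)^{1/3},\,(A\log|\Theta|/T)^{1/2}\}$. The choice $\gamma=\min\{1,\gamma_0\}$ gives*
$$R\le19\max\Big\{T^{2/3}(AC\Lambda)^{1/3},\ \sqrt{TA\log|\Theta|}\Big\}.\tag{2}$$

The statement in [10] leaves γ implicit. Its rates come from balancing inequalities of the form (1), which uses $T$, $A$, $|\Theta|$ and $C$. Our choice uses the same quantities.

## Future works

Inequality (1) holds whether or not the player knows $C_{\theta^*}$, but the tuning in (2) depends on it. It would be useful to know how much of (2) survives when γ is chosen from the data. The auxiliary game uses only the lower bound $q_t\ge\delta$ and the size of the exploration bonus, so it may also shorten other analyses of index rules under random exploration.

## A Technical proofs

Conditional independence of $a_t$ and $r_t$ gives
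$$\mathbb E_t\,\tilde l_t(a)=1-\mathbb E_t\,r_t(a),\qquad\mathbb E_t\,\tilde l_t(a)^2\le1/q_t(a).\tag{3}$$
The classes, advice and weights used in round $t$ are determined before that round, so they can be taken outside $\mathbb E_t$. We first compare the meta algorithm with each expert.

**Lemma 2** *For every $\theta\in\Theta$,*
$$\mathbb E\sum_{t=1}^T\big(\langle\xi_t^\theta,r_t\rangle-r_t(a_t)\big)\le3\gamma T+\frac{A\log|\Theta|}{\gamma}.$$

*Proof:* The left side is at most $T$, so we may assume $\gamma\le1/2$. Then $\bar\xi_t\le2q_t$. Apply Lemma 1 with the uniform prior on Θ, rate δ and losses $x_t(\theta)=\langle\xi_t^\theta,\tilde l_t\rangle$. Since $x_t(\theta)^2\le\langle\xi_t^\theta,\tilde l_t^2\rangle$,
$$\sum_t\langle\bar\xi_t-\xi_t^\theta,\tilde l_t\rangle\le\frac{\log|\Theta|}{\delta}+\delta\sum_t\langle\bar\xi_t,\tilde l_t^2\rangle.$$
By (3), the left side has mean $\mathbb E\sum_t\langle\xi_t^\theta-\bar\xi_t,r_t\rangle$, and the last term has mean at most $2A\delta T=2\gamma T$. Finally, $\mathbb E_t\,r_t(a_t)=\mathbb E_t\langle q_t,r_t\rangle\ge\mathbb E_t\langle\bar\xi_t,r_t\rangle-\gamma$. □

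### A.1 The rebel regret

**Definition 2** (after [10]) *The rebel regret of expert θ with respect to $g$ is*
$$\mathcal R_T(\theta,g)=\mathbb E\sum_{t=1}^T\big(r_t(g(c_t^\theta))-\langle\xi_t^\theta,r_t\rangle\big).$$

Thus $R_T(\theta,g)$ is the sum of $\mathcal R_T(\theta,g)$ and the quantity bounded in Lemma 2. In the next two subsections we fix θ and drop it as a superscript. The only property of the meta algorithm used there is $q_t\ge\delta$.

### A.2 The rebel regret of Φ-Exp3

**Theorem 3** *Against any opponent, and for every $g$, $\Phi_\theta$-Exp3 satisfies $\mathcal R_T(\theta,g)\le3\sqrt{TC\log(A)/\delta}$.*

*Proof:* Let $I_c$ be the total number of visits to class $c$. Along these visits, apply Lemma 1 with the uniform prior on $\mathcal A$, losses $\tilde l_t$ and $k=g(c)$. Sum over the classes and take expectations. By (3) we have $\mathbb E_t\langle\xi_t,\tilde l_t^2\rangle\le1/\delta$, and therefore
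$$\mathcal R_T(\theta,g)\le\mathbb E\sum_{c:\,I_c\ge1}\Big(\frac{\log A}{\eta_{I_c}}+\frac1\delta\sum_{i\le I_c}\eta_i\Big).$$
For the constant rate, this is at most $C\log(A)/\eta+\eta T/\delta=2\sqrt{TC\log(A)/\delta}$. For the decreasing schedule, class $c$ contributes at most $3\sqrt{I_c\log(A)/\delta}$, and $\sum_c\sqrt{I_c}\le\sqrt{CT}$. □

### A.3 The rebel regret of Φ-UCB

**Theorem 4** *Let $\alpha\ge0$ and $\Lambda=\log(1+2AT^\alpha)$. Against a $\Phi_{\theta^*}$-constrained opponent with $C$ classes, $\Phi_{\theta^*}$-UCB satisfies $\mathcal R_T(\theta^*,g^*)\le15\sqrt{TC\Lambda/\delta}$.*

*Proof:* Let $b_t$ be the recommended action and $\Delta_t=\max_a\mu_{c_t}(a)-\mu_{c_t}(b_t)$ its gap, so that $\mathcal R_T(\theta^*,g^*)=\mathbb E\sum_t\Delta_t$.

Fix a class $c$ and a number $\lambda\in(0,1/5]$. The auxiliary game has an abstainer $0$, and a bettor $(a,\sigma)$ for each action $a$ and sign $\sigma=\pm1$. Their prior weights are
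$$\pi(0)=e^{-\Lambda},\qquad\pi(a,\sigma)=T^\alpha e^{-\Lambda}.$$
At a visit $t$ to $c$, their losses are
$$x_t(0)=0,\qquad x_t(a,\sigma)=\mathbb I_{a_t=a}\big(2\lambda-\sigma(r_t(a)-\mu_c(a))\big)\ge-1.$$
Let $w_t$ be the weights of Lemma 1 along these visits, with constant rate λ.

**Step 1. The bettors receive little weight in total.** At a visit to $c$, every bettor satisfies
$$\mathbb E_t\big[x_t(a,\sigma)-\lambda x_t(a,\sigma)^2\big]=q_t(a)\,\lambda\,\big(2-4\lambda^2-\operatorname{Var}_t r_t(a)\big)\ge\delta\lambda,$$
because the conditional variance is at most $1/4$. Taking expectations in Lemma 1 with $k=0$ gives
$$\delta\lambda\;\mathbb E\sum_{t:\,c_t=c}\big(1-w_t(0)\big)\le\frac\Lambda\lambda.\tag{4}$$

**Step 2. If $w_t(0)>1/2$, then $\Delta_t\le5\lambda$.** In this case every ratio $w_t(a,\sigma)/w_t(0)$ is less than 1. An action not yet played in class $c$ would have ratio $T^\alpha\ge1$, so $n_t(a)\ge1$ for all $a$. The logarithm of the ratio is
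$$\alpha\log T+\lambda n_t(a)\big(\sigma(\hat\mu_t(a)-\mu_c(a))-2\lambda\big).$$
It is negative for both signs, which means that
$$|\hat\mu_t(a)-\mu_c(a)|+\frac{\alpha\log T}{\lambda n_t(a)}<2\lambda.$$
With $y=\alpha\log(T)/n_t(a)$, the exploration bonus is at most $\sqrt y\le y/\lambda+\lambda/4$. Hence $|U_t(a)-\mu_c(a)|<9\lambda/4$ for every $a$. As $b_t$ maximizes $U_t$, we get $\Delta_t<9\lambda/2\le5\lambda$.

**Step 3. Integrate over λ.** Step 2 shows that $\mathbb I_{\Delta_t>5\lambda}\le2(1-w_t(0))$ at every visit to $c$. Summing (4) over the classes,
$$\mathbb E\,\#\{t\le T:\Delta_t>5\lambda\}\le\frac{2C\Lambda}{\delta\lambda^2}.$$
This also holds for $\lambda>1/5$, since $\Delta_t\le1$. The algorithm does not depend on λ, so we may integrate these counts in the usual way (as in [13], for example):
$$\mathbb E\sum_t\Delta_t\le5\int_0^\infty\min\Big\{T,\frac{2C\Lambda}{\delta\lambda^2}\Big\}\,d\lambda=10\sqrt{\frac{2TC\Lambda}{\delta}}\le15\sqrt{\frac{TC\Lambda}{\delta}}.\qquad\square$$

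### A.4 Combining the bounds

*Proof of Theorem 2:* Adding Lemma 2 to Theorem 4 in case (a), or to Theorem 3 in case (b), gives (1). If $\gamma_0\le1$, then at $\gamma=\gamma_0$ the three terms of (1) are at most $3\gamma_0T$, $\gamma_0T$ and $15\gamma_0T$. If $\gamma_0>1$, then $R\le T\le\gamma_0T$. In both cases $R\le19\gamma_0T$, which is (2). □

*Proof of Theorem 1:* Every logarithm in the statement is at least $\log2$. If $A>T$, both bounds therefore follow from $R\le T$. If $A\le T$, then $\sqrt{TA}\le T^{2/3}A^{1/3}$, and (2) gives
$$R=O\big(T^{2/3}(AC\Lambda)^{1/3}(\log|\Theta|)^{1/2}\big).$$
For $\Lambda=\log A$ this is (b). In case (a) we have $\Lambda\le(\alpha+3)\log T$, which proves (a) with $A^{1/3}$ in place of $A^{2/3}$. □
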